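\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\OO{\mathcal{O}}
\def\Strip{\mathcal{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\begin{center}
{\LARGE\bf Sampling zeros and a critical observation step for a tempered
fractional Brownian motion with drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract.}~~We ask how many lags the method of moments needs in order to use all the
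information about $(\sigma^2,H,\lambda)$ in the process $X_t=\mu t+\sigma B_{H,\lambda}(t)$, observed
with step $\alpha$. The answer depends on the complex zeros of the aliased spectral density. For all
$H,\lambda,\alpha>0$ we prove that the slit unit disc contains exactly $\lceil H-1/2\rceil$ of these
zeros, and that they are negative, simple and strictly monotone in $\alpha$ and in $H$. It follows that
each $H>1/2$ has a unique critical step. If $H+1/2$ is not an integer, the partial autocorrelations of
the detrended data are eventually of one sign below this step. Above it they alternate, and decay more
slowly than the autocorrelations. We then find the exact asymptotics of the Fisher information lost by
the best moment estimator with $L$ lags. If the drift is removed by regression, the loss is exponentially
small, with a rate that changes at the critical step. If it is removed by differencing, the loss is of
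order $1/L$.

\section{Introduction}
\label{Sec.1}

The tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ of Meerschaert and Sabzikar \cite{MS} is
a Gaussian process with stationary increments, whose correlations decay like $t^{H-1/2}e^{-\lambda t}$.
This behaviour is known as semi-long range dependence. Wavelet estimators of its parameters were
constructed in \cite{BDS}. Recently, El Omari and Nadarajah \cite{EN} considered the model
\begin{equation}\label{Model}
X_t=\mu t+\sigma B_{H,\lambda}(t),\qquad t=0,\alpha,\ldots,N\alpha .
\end{equation}
They remove the drift by taking second differences and, following \cite{BV}, estimate
$\theta=(\sigma^2,H,\lambda)$ from the mean squares of three short filters. Their limit theorems are
stated for $H>1/2$ and large $\alpha$.

This work asks how long the filters must be for such an estimator to be nearly efficient. The decay of
the correlations suggests that filters with $L$ lags should lose information of exponential order
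$e^{-2\lambda\alpha L}$. We show that this guess fails in two ways. First, if the drift is removed by
differencing, the loss is of order $1/L$. Second, if it is removed by regression, the guess is right
only up to a critical step, which is finite exactly when $H>1/2$. Beyond that step the rate is set by a
zero of the analytically continued spectral density. This zero is created by the sampling, since the
spectrum in continuous time has none.

Our main task is therefore to locate these \emph{sampling zeros}. Two cases are known. When $H+1/2$ is an
integer, the sampled spectrum is rational. Its numerator is a generalized Euler--Frobenius polynomial,
whose roots are negative and simple \cite{Sch,Mic}; see \cite{AHS} for the role of such polynomials in
control theory. When $\lambda=0$ and $H<1$, Chigansky and Kleptsyna \cite[Lemma 3.3]{CK} proved that the
continued spectrum of fractional Gaussian noise has one reciprocal pair of negative zeros if $H>1/2$, and
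no zeros if $H<1/2$. They used this to find the asymptotics of its partial autocorrelations (see also
\cite{Ino,Cai}). A related classical result is Peyerimhoff's count \cite{Pey} of the zeros of the
one-sided series $\sum (n+1)^sz^n$. The aliased spectrum with $\lambda>0$ and its reciprocal were
compared with SPDE approximations by Guinness \cite{Gui}. To our knowledge its zeros have not been
determined outside the rational case, and the critical step has not been noticed. We treat all
$H,\lambda,\alpha>0$. Since the tfBm is a Mat\'ern process minus its initial value, the results apply
equally to Mat\'ern processes on a one-dimensional grid.

On the statistical side, optimal weighting of moments is due to Hansen \cite{Han}, and the question of
when sample autocovariances are exactly efficient was studied in \cite{Por,KT}. Our contribution is the
exact size of the loss in model \eqref{Model}, constants included.

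Section \ref{Sec.2} introduces the aliased spectral density. In Section \ref{Sec.3} we locate its zeros
and construct the critical step. Section \ref{Sec.4} gives the asymptotics of the partial
autocorrelations, and Section \ref{Sec.5} those of the information loss. Section \ref{con} concludes.
Two lemmas for counting zeros are proved in Appendix A, and the monotonicity of a phase function in
Appendix B.

Throughout, powers and logarithms take their principal values, and zeros are counted with multiplicity.
The symbol $\nabla$ denotes the gradient with respect to $\theta\in(0,\infty)^3$, and $x_k\sim y_k$
means $x_k/y_k\to1$. We put
\[
a=H+\tfrac12,\qquad \xi=\lambda\alpha,\qquad m=\lceil H-\tfrac12\rceil=\lceil a\rceil-1 .
\]

\section{Preliminary results}
\label{Sec.2}

Let $B$ be a two-sided Brownian motion. The moving average definition of the tfBm \cite{MS} gives
\begin{equation}\label{Z}
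X_{k\alpha}=\mu\alpha k+Z_k-Z_0,\qquad
Z_k=\sigma\int_{-\infty}^{k\alpha}e^{-\lambda(k\alpha-x)}(k\alpha-x)^{H-1/2}B(dx).
\end{equation}
Thus the data consist of a stationary Gaussian sequence $Z$ plus an affine trend. The autocovariance
$\gamma$ of $Z$ satisfies $\gamma(k)/\gamma(0)=g_H(\abs{k}\xi)/g_H(0)$. Here $g_H(x)=x^HK_H(x)>0$, $K_H$
is the modified Bessel function of the second kind, $g_H(0)=2^{H-1}\Gamma(H)$, and
\begin{equation}\label{gH}
g_H(x)\sim\sqrt{\pi/2}\,x^{H-1/2}e^{-x},\qquad\mbox{as }x\to\infty .
\end{equation}
The kernel in \eqref{Z} has Fourier transform $\Gamma(a)(\lambda+i\omega)^{-a}$. Folding the spectrum,
we obtain
\begin{equation}\label{f}
f(\omega)=f_\theta(\omega):=\sum_{k\in\Z}\gamma(k)e^{-ik\omega}=\kappa F(\omega),\qquad
F(\omega)=\sum_{n\in\Z}\left(\xi^2+(\omega+2\pi n)^2\right)^{-a},
\end{equation}
where $\kappa=\sigma^2\Gamma(a)^2\alpha^{2H}$. The first series converges for $\abs{\im\omega}<\xi$. The
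second continues $F$ holomorphically to the strip
\[
\Strip=\{\omega\in\C:0<\re\omega<2\pi\},
\]
which $\omega\mapsto e^{-i\omega}$ maps bijectively onto $\C\setminus[0,\infty)$. Set
\[
T(w)=(w^2+\xi^2)^{-a}=(w-i\xi)^{-a}(w+i\xi)^{-a},\qquad \re w>0 .
\]
Values on the boundary of this half-plane, or of $\Strip$, are always limits from the inside.

\begin{lemma}\label{L1}
The following statements hold.
\begin{itemize}
\item[\rm\bf(i)] For real $y\ne\pm\xi$ we have $F(2\pi+iy)=\overline{F(iy)}$ and
\begin{equation}\label{jump}
\im F(iy)=\im T(iy)=
\begin{cases}
-\sgn(y)\sin(\pi a)(y^2-\xi^2)^{-a},&\abs y>\xi,\\
0,&\abs y<\xi.
\end{cases}
\end{equation}
Moreover, $F(iy)>0$ for $\abs y<\xi$.
\item[\rm\bf(ii)] As $\omega\to i\xi$ in the closure of $\Strip$,
\[
F=T+\OO(1),\qquad \partial_aF=-T\log(\omega^2+\xi^2)+\OO(1),\qquad
\partial_\xi F=-\frac{2a\xi\,T}{\omega^2+\xi^2}+\OO(1).
\]
\item[\rm\bf(iii)] The map $\theta\mapsto f_\theta$ is injective, and the components of
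$\nabla f_\theta$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
At $\omega=iy$ the terms $n$ and $-n$ in \eqref{f} are conjugate for $n\ne0$. The term $n=0$ is $T(iy)$,
which equals $e^{\mp i\pi a}(y^2-\xi^2)^{-a}$ for $\pm y>\xi$ and is real for $\abs y<\xi$. Also
$F(2\pi-\bar\omega)=\overline{F(\omega)}$, and $\kappa F(iy)=\sum\gamma(k)e^{ky}>0$ for $\abs y<\xi$.
This proves (i). The sum of the terms $n\neq0$ is smooth in $(\omega,a,\xi)$ near $\omega=i\xi$, which
gives (ii). By (ii), the position, exponent and coefficient of the singularity at $i\xi$ determine
$\theta$, and the three components of $\nabla f$ blow up there at three different rates. Hence (iii)
follows by analytic continuation.
\end{proof}

Since $f$ is positive, even and analytic on $\R$, it has the Szeg\H{o} factorization
\begin{equation}\label{D}
f(\omega)=\abs{D(e^{i\omega})}^2,\qquad
D(z)=\sum_{j\ge0}D_jz^j
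=\exp\left(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log f(\omega)\,d\omega\right).
\end{equation}
The function $D$ has real coefficients, is positive on $(-1,1)$, and extends holomorphically and without
zeros to a neighbourhood of the closed unit disc.

\section{The sampling zeros and the critical step}
\label{Sec.3}

\begin{theorem}\label{TH1}
Let $H>0$ and $\xi>0$. The following statements hold.
\begin{itemize}
\item[\rm\bf(i)] The function $F$ has exactly $2m$ zeros in $\Strip$, and none on its boundary. They are
simple and have the form $\pi\pm iy_j$, where $0<y_1<\cdots<y_m$.
\item[\rm\bf(ii)] Each $y_j=y_j(H,\xi)$ is smooth on $\{H>j-1/2,\ \xi>0\}$, and
\[
0<\partial_\xi y_j<1,\qquad \partial_Hy_j<0 .
\]
\item[\rm\bf(iii)] We have $y_j(H+1,\xi)<y_j(H,\xi)<y_{j+1}(H+1,\xi)$ for $j=1,\ldots,m$.
\end{itemize}
\end{theorem}

\begin{remark}
In the variable $z=e^{-i\omega}$, the zeros in the unit disc are $-e^{-y_1},\ldots,-e^{-y_m}$. The proof
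of (i) also works for $\xi=0$, where the two singular points of $T$ merge into one of order $2a$. It
then extends the count in \cite[Lemma 3.3]{CK} from $H<1$ to all $H>0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{TH1}]
(i) Define
\begin{equation}\label{S}
S(w)=\sum_{n\ge0}T\left(w+(2n+1)\pi\right),\qquad\mbox{so that}\qquad F(\pi+iy)=2\re S(iy).
\end{equation}
In the notation of Appendix A, $T$ is admissible with $a_\pm=a$, $c=1$ and $\beta=2H$. Moreover $S_T=S$,
$F_T=F$ and $M(T)=2m$. By Lemma \ref{Llow}, $F$ has at least $2m+2n(T)$ zeros on the line $\pi+i\R$,
where $n(T)$ is the number of zeros of $S$ in $\re w\ge0$.

Suppose that $a\notin\Z$, so that $m>a-1$. By \eqref{jump}, the polynomial
\begin{equation}\label{P0}
P_0(z)=(z-1)(z-e^{\xi})^m(z-e^{-\xi})^m
\end{equation}
meets the conditions of Lemma \ref{Lup}(i). So $F$ has at most $2m$ zeros in $\Strip$, and by
Lemma \ref{L1}(i) it has none on the boundary. If $a\in\Z$, Lemma \ref{Lup}(ii) gives at most $2a-2=2m$
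zeros, those on the boundary included.

In both cases $n(T)=0$ and all the zeros lie on $\pi+i\R$. We may therefore define the continuous phase
\[
\Phi(y)=\Phi(y;H,\xi)=-\arg S(iy),\qquad \Phi(0)=0,
\]
which is odd in $y$ and smooth in $(y,H,\xi)$. By the last part of Lemma \ref{Llow}, $\Phi(y)\to\pi H$ as
$y\to\infty$. Hence each of the equations
\begin{equation}\label{level}
\Phi(y_j;H,\xi)=(j-\tfrac12)\pi,\qquad j=1,\ldots,m,
\end{equation}
has a positive solution. This yields $2m$ distinct zeros $\pi\pm iy_j$. So they are simple, there are no
others, and $y_1<\cdots<y_m$.

(ii) and (iii). Lemma \ref{Lphase} in Appendix B states that, for $y>0$,
\[
0<-\partial_\xi\Phi<\partial_y\Phi,\qquad\partial_H\Phi>0,\qquad
0<\Phi(y;H+1,\xi)-\Phi(y;H,\xi)<\pi .
\]
The first two statements and the implicit function theorem, applied to \eqref{level}, give (ii). The
third, taken at $y=y_j(H,\xi)$, gives (iii).
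\end{proof}

The singularity of $1/f$ nearest to the real axis is either the point $i\xi$ or the pole $\pi+iy_1$. The
next theorem decides which. For $H\le1/2$ we put $y_1=\infty$ and $\xi_c(H)=\infty$.

\begin{theorem}\label{TH2}
Let $H>1/2$. There is a unique $\xi_c(H)\in(0,\infty)$ such that $y_1>\xi$ for $\xi<\xi_c(H)$ and
$y_1<\xi$ for $\xi>\xi_c(H)$. It is strictly decreasing in $H$ and satisfies
\[
\xi_c(H)>\frac\pi2\tan\frac{\pi}{2H+1},\qquad
\lim_{H\to\infty}H\,\xi_c(H)=\frac{\pi^2}4,\qquad
\lim_{H\downarrow1/2}\xi_c(H)^{H-1/2}=2 .
\]
Furthermore, $e^{-y_1}\sim\gamma(1)/\gamma(0)$ as $\xi\to\infty$ with $H$ fixed.
\end{theorem}

We call $\xi_c(H)/\lambda$ the \emph{critical step}.

\begin{proof}
Put $\delta=H-1/2>0$ and $\varrho_k=\gamma(k)/\gamma(0)$. By \eqref{gH}, the ratio of $\varrho_k$ to
$(k\xi)^\delta e^{-k\xi}$ lies in a fixed interval $[1/C,C]$ for all $k\ge1$ and $\xi\ge1$. So
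$Y:=\log(2/\varrho_1)$ is less than $\xi$ for large $\xi$, and
\[
\sum_{k\ge2}\varrho_ke^{kY}\le C\xi^\delta\sum_{k\ge2}k^\delta\left(2C\xi^{-\delta}\right)^k
\longrightarrow0,\qquad\mbox{as }\xi\to\infty .
\]
Therefore, uniformly in $y\in[0,Y]$,
\[
\frac{f(\pi+iy)}{\gamma(0)}=1+2\sum_{k\ge1}(-1)^k\varrho_k\cosh(ky)=1-\varrho_1e^y+o(1).
\]
It follows that $\varrho_1e^{y_1}\to1$, and that $y_1<\xi$ for large $\xi$.

Next, let $u$ run over the positive odd multiples of $\pi$. The term $T(u+iy)$ of $S(iy)$ has argument
$-a[\arctan((y+\xi)/u)+\arctan((y-\xi)/u)]$. For $0\le y\le\xi$ its absolute value is at most
$a\arctan(2\xi/u)$. If $\xi\le\frac\pi2\tan\frac\pi{2a}$, all terms have nonnegative real part, and those
with $u>\pi$ have positive real part. So $y_1>\xi$ for these $\xi$. By Theorem \ref{TH1}(ii), $y_1-\xi$
is strictly decreasing in $\xi$ and in $H$. This proves the existence, uniqueness and monotonicity of
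$\xi_c$, together with the lower bound.

For the two limits consider
\[
R(\xi):=\re S(i\xi)=\sum_uu^{-a}\re(u+2i\xi)^{-a}.
\]
It is positive for $\xi<\xi_c$. If $H\le3/2$, then $m=1$ and it is negative for $\xi>\xi_c$. For fixed
$s>0$, the term $u=\pi$ dominates as $a\to\infty$, and $\pi^{2a}R(s/a)\to\cos(2s/\pi)$. Taking $s$
slightly larger than $\pi^2/4$ gives $\limsup a\xi_c\le\pi^2/4$. The lower bound gives the reverse
inequality.

Finally, let $\delta\downarrow0$ and $t=2\xi=e^{s/\delta}$ with $s>0$ fixed. We write
\[
t^aR(\xi)=\cos\frac{\pi a}2\sum_{u\le t}u^{-a}+\frac{e^{-s}}{t}\sum_uh_a\left(\frac ut\right),
\qquad h_a(x)=\frac{\re(x+i)^{-a}-\cos(\pi a/2)1_{\{x\le1\}}}{x^a}.
\]
We have $\cos(\pi a/2)\sim-\pi\delta/2$ and $\sum_{u\le t}u^{-a}=(1-e^{-s})/(2\pi\delta)+\OO(1)$. So the
first term tends to $-(1-e^{-s})/4$. For $1<a\le3/2$ we have $\abs{h_a(x)}\le2\min(x^{-1/2},x^{-2})$, and
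$h_a(x)\to1/(1+x^2)$ locally uniformly on $(0,\infty)$. The second term is thus a Riemann sum with mesh
$2\pi/t$, and it tends to $e^{-s}/4$. Hence $t^aR(\xi)\to(2e^{-s}-1)/4$. This limit changes sign at
$s=\log2$, so $\delta\log(2\xi_c)\to\log2$.
\end{proof}

\section{The partial autocorrelations}
\label{Sec.4}

Let $\phi_k$ be the partial autocorrelation of $Z$ at lag $k$. For $H=1/2$ the sequence $Z$ is AR(1), so
$\phi_k=0$ for $k\ge2$. For $H>1/2$ we write $C_1=\abs{f'(\pi+iy_1)}^{-1}$.

\begin{theorem}\label{TH3}
Let $H\ne1/2$. The following statements hold as $k\to\infty$.
\begin{itemize}
\item[\rm\bf(i)] If $a\notin\Z$ and $\xi<\xi_c(H)$, then
\[
\phi_k\sim\frac{\cos(\pi H)\,\Gamma(a+1)(2\xi)^aD(e^{-\xi})^2}{\pi\kappa}\;k^{-H-3/2}e^{-k\xi}.
\]
\item[\rm\bf(ii)] In all other cases,
\[
\phi_k\sim(-1)^{k-1}C_1D(-e^{-y_1})^2\,e^{-ky_1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The principle that the nearest singularity of $1/D$ fixes the exponential rate of $\phi_k$ is due to
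Nevai and Totik \cite{NT}. Theorems \ref{TH1} and \ref{TH2} identify that singularity. Comparing (ii)
with \eqref{gH}, we see that $\abs{\phi_k}/\gamma(k)$ grows exponentially above the critical step.
\end{remark}

We need the Fourier coefficients of $1/f$ and, for the next section, those of $\psi:=\nabla f/f^2$:
\[
\iota_k=\frac1{2\pi}\int_0^{2\pi}\frac{e^{ik\omega}}{f(\omega)}\,d\omega,\qquad
\psi_k=\frac1{2\pi}\int_0^{2\pi}\psi(\omega)e^{ik\omega}\,d\omega .
\]
Define a number $r$, a sequence $b_k$ and a vector $v\in\R^3$ by the following table.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{2}
\begin{array}{l|c|c|c}
 & r & b_k & v^\top\\ \hline
\xi<\xi_c(H),\ a\notin\Z & e^{-\xi} &
\dfrac{(2\xi)^a}{\kappa\,\Gamma(-a)}\,k^{-a}r^k & (0,0,\alpha)\\
\xi<\xi_c(H),\ a\in\Z & e^{-\xi} &
\dfrac{(-2\xi)^a\,a!}{\kappa}\,k^{-a-1}r^k & (0,1,0)\\
\xi\ge\xi_c(H) & -e^{-y_1} & C_1\,k\,r^k & (0,\partial_Hy_1,\alpha\,\partial_\xi y_1)
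\end{array}
\end{equation}
Note that $v\ne0$ in the last row, by Theorem \ref{TH1}(ii).

\begin{lemma}\label{L2}
In cases (i) and (ii) of Theorem \ref{TH3} we have, respectively,
\[
\iota_k\sim\frac{(2\xi)^a}{\kappa\,\Gamma(-a)}\,k^{-a-1}e^{-k\xi}
\qquad\mbox{and}\qquad\iota_k\sim C_1(-e^{-y_1})^k .
\]
For all $H,\xi>0$ we have $\psi_k=b_k(v+o(1))$.
\end{lemma}

\begin{proof}
Let $h$ be $1/f$ or a component of $\psi$, and let $Y$ exceed $\xi,y_1,\ldots,y_m$. By
Theorem \ref{TH1}(i), the only singularities of $h$ in the rectangle $[0,2\pi]\times[0,Y]$ are the poles
$\pi+iy_j$ and the points $i\xi$ and $2\pi+i\xi$. By Lemma \ref{L1}(ii),
$h(\omega)=\OO(\abs{\omega-i\xi}^{a-1})$ near $i\xi$, and likewise near $2\pi+i\xi$. Since
$h(2\pi+iy)=\overline{h(iy)}$, the residue theorem gives
\begin{equation}\label{contour}
\frac1{2\pi}\int_0^{2\pi}he^{ik\omega}d\omega
=i\sum_{j=1}^m\Res_{\pi+iy_j}\left(he^{ik\omega}\right)
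-\frac1\pi\int_\xi^Y\im h(iy)\,e^{-ky}dy+\OO(e^{-kY}).
\end{equation}

For $h=1/f$, the $j$th pole contributes $C_j(-e^{-y_j})^k$ with $C_j=i/f'(\pi+iy_j)$. The function
$y\mapsto f(\pi+iy)$ decreases through its first positive zero, so $C_1>0$, in agreement with our
notation. Since $\psi=-\nabla(1/f)$, the same pole contributes
$C_j(-e^{-y_j})^k(k\nabla y_j+\OO(1))$ to $\psi_k$.

We turn to the integral. Let $y\downarrow\xi$ and $q=y^2-\xi^2\sim2\xi(y-\xi)$. Lemma \ref{L1}(ii) gives
\[
\frac1{f(iy)}=\frac{q^a}{\kappa}\left(e^{i\pi a}+o(1)\right),\qquad
\psi(iy)=\frac{2a\xi\,q^{a-1}}{\kappa}\left(e^{i\pi a}\nabla\xi+o(1)\right).
\]
Also $\int_\xi^Yq^se^{-ky}dy\sim(2\xi)^s\Gamma(s+1)k^{-s-1}e^{-k\xi}$ for $s>-1$, and
$-\Gamma(a+1)\sin(\pi a)/\pi=1/\Gamma(-a)$. Suppose that $a\notin\Z$, and take $b_k$ and $v$ from the
first row of \eqref{table}. Then the integral term in \eqref{contour} equals $k^{-1}b_k(1+o(1))$ for
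$1/f$, and $b_k(v+o(1))$ for $\psi$.

Suppose that $a\in\Z$. Then $f(iy)$ is real, so the integral vanishes for $h=1/f$. Differentiating
\eqref{jump} gives $\im\nabla f(iy)=-\pi\kappa(-1)^aq^{-a}\nabla H$ for $y>\xi$. Hence
\[
\im\psi(iy)=-\pi(-1)^a\kappa^{-1}q^a(1+o(1))\nabla H ,
\]
and the integral term for $\psi$ is $b_k(v+o(1))$ with the second row of \eqref{table}.

By Theorem \ref{TH2}, a nonvanishing integral term dominates the poles when $\xi<\xi_c$. When
$\xi\ge\xi_c$, the first pole dominates all other terms. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH3}]
Let $s=e^{-\xi}$ in case (i) and $s=-e^{-y_1}$ in case (ii). By Lemma \ref{L2},
$\iota_{k+j}/\iota_k\to s^j$, and $\abs{\iota_{k+j}/\iota_k}\le2\abs s^j$ for large $k$ and all $j\geq0$.
Write $1/D(z)=\sum_{k\ge0}d_kz^k$. On the unit circle $1/D(z)=D(\bar z)/f$, so
\[
d_k=\sum_{j\ge0}D_j\iota_{k+j}\sim D(s)\,\iota_k .
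\]
Let $U_k$ be the residual of $Z_0$ after projection on $Z_1,\ldots,Z_{k-1}$. Then
$\phi_k=\Cov(Z_k,U_k)/\Var(U_k)$. The innovation $\sum_{j\ge0}d_jZ_{k-j}$ is orthogonal to $U_k$, and
$d_0=1/D_0$. Hence
\[
\Cov(Z_k,U_k)=-D_0\sum_{j\ge0}d_{k+j}\Cov(Z_{-j},U_k).
\]
As $k\to\infty$, $U_k$ converges in $L^2$ to the backward innovation at time $0$. By time reversal,
$\Var(U_k)\to D_0^2$ and $\Cov(Z_{-j},U_k)\to D_0D_j$. These covariances are bounded by $\gamma(0)$, so
dominated convergence yields $\phi_k\sim-D(s)d_k\sim-D(s)^2\iota_k$. Lemma \ref{L2} and the identity
$\sin(\pi a)=\cos(\pi H)$ complete the proof.
\end{proof}

\section{Efficiency of the method of moments}
\label{Sec.5}

A filter $\mathbf c=(c_0,\ldots,c_L)$ has order at least $p$ if $\sum_qc_qq^l=0$ for $0\le l<p$. Its
squared gain is $w_{\mathbf c}(\omega)=\vert\sum_qc_qe^{iq\omega}\vert^2$. The squared gains of these
filters span the space
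\[
W_{p,L}=(1-\cos\omega)^p\cdot{\rm span}\{1,\cos\omega,\ldots,\cos((L-p)\omega)\}.
\]
Let $\widehat Z_k$, $0\le k\le N$, be the residuals of the least squares regression of $X_{k\alpha}$ on
$(1,k)$. Choose such filters $\mathbf c_1,\ldots,\mathbf c_{L-p+1}$ whose squared gains $w_l$ form a
basis of $W_{p,L}$, and set
\[
\widehat V_{N,l}=\frac1N\sum_{k=L}^N\Big(\sum_{q=0}^Lc_{l,q}\widehat Z_{k-q}\Big)^2,\qquad
V_l(\theta)=\frac1{2\pi}\int_{-\pi}^\pi w_lf_\theta\,d\omega .
\]
For $p\ge2$ the filters annihilate affine functions, so $\widehat Z_k$ may be replaced by $X_{k\alpha}$.
The estimator of \cite{EN} corresponds to $(p,L)=(3,5)$.

On even real functions we use the inner product
$\langle w,\tilde w\rangle=\frac1{2\pi}\int_{-\pi}^\pi w\tilde wf^2d\omega$. Let $\Pi_{p,L}$ be the
orthogonal projection on $W_{p,L}$, and define the $3\times3$ matrices
\begin{equation}\label{J}
J=\tfrac12\langle\psi,\psi^\top\rangle=\frac1{4\pi}\int_{-\pi}^\pi\nabla\log f\,(\nabla\log f)^\top d\omega,
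\qquad J_{p,L}=\tfrac12\langle\Pi_{p,L}\psi,\Pi_{p,L}\psi^\top\rangle .
\end{equation}
The first is Whittle's formula for the Fisher information per observation of $Z$. The next lemma, which
is routine, shows that the second is the information available to the method of moments.

\begin{lemma}\label{L3}
Fix $\alpha>0$, $p\ge0$ and a compact set $\Theta\subset(0,\infty)^3$ with $\theta$ in its interior. For
every sufficiently large $L$, the two-step optimally weighted moment estimator over $\Theta$ satisfies
\[
\sqrt N(\widehat\theta_N-\theta)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,J_{p,L}^{-1}),
\qquad\mbox{as }N\to\infty .
\]
No other weighting of $\widehat V_N$ gives a smaller asymptotic covariance.
\end{lemma}

\begin{proof}
By \eqref{Z}, $\widehat Z$ is $Z$ minus a projection of $Z$ of rank two. Replacing $\widehat Z$ by $Z$
therefore changes $N\widehat V_{N,l}$ by a quadratic form of rank at most four and bounded norm. This is
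bounded in probability, because $f$ is bounded. The central limit theorem for sample autocovariances
\cite[Section 7.3]{BD} then shows that $\sqrt N(\widehat V_N-V(\theta))$ is asymptotically
$\mathcal N(0,\Omega)$, where $\Omega_{jl}=2\langle w_j,w_l\rangle$. The Jacobian $\dot V$ of $V$ has rows
$\langle w_l,\psi^\top\rangle$, so $\dot V^\top\Omega^{-1}\dot V=J_{p,L}$. The assertions follow from the
standard theory \cite{Han,NM}, provided that $V$ is injective and $\dot V$ has rank three on $\Theta$.

Suppose that, for infinitely many $L$, there are $\theta_L\ne\tilde\theta_L$ in $\Theta$ with the same
moments. The spaces $W_{p,L}$ increase with $L$, and their union is dense in the even part of $L^2$. By
Lemma \ref{L1}(iii), $\theta_L$ and $\tilde\theta_L$ have a common limit $\theta_*$ along a subsequence.
Along a further subsequence, $(f_{\theta_L}-f_{\tilde\theta_L})/\vert\theta_L-\tilde\theta_L\vert$
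converges uniformly to $u^\top\nabla f_{\theta_*}$ for some unit vector $u$. This function integrates to
zero against every $W_{p,L}$, so it vanishes, contrary to Lemma \ref{L1}(iii). Unit vectors in the
kernels of the Jacobians lead to the same contradiction.
\end{proof}

\begin{theorem}\label{TH4}
Let $\theta\in(0,\infty)^3$ and $\alpha>0$. The following statements hold as $L\to\infty$.
\begin{itemize}
\item[\rm\bf(i)] With $r$, $b_k$ and $v$ as in \eqref{table},
\[
J-J_{0,L}=\frac{D(r)^4}{1-r^2}\,b_{L+1}^2\left(vv^\top+o(1)\right).
\]
In particular, $\norm{J-J_{0,L}}$ is asymptotic to a positive multiple of
\[
\begin{cases}
L^{-2H-1}e^{-2\lambda\alpha L},&\mbox{if }\lambda\alpha<\xi_c(H)\mbox{ and }H+1/2\notin\Z,\\
L^{-2H-3}e^{-2\lambda\alpha L},&\mbox{if }\lambda\alpha<\xi_c(H)\mbox{ and }H+1/2\in\Z,\\
L^{2}e^{-2y_1L},&\mbox{if }\lambda\alpha\ge\xi_c(H).
\end{cases}
\]
\item[\rm\bf(ii)] For every $p\ge1$,
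\[
L\,(J-J_{p,L})\longrightarrow\frac14\left(\frac{(2p-1)!!}{(2p-2)!!}\right)^2
\nabla\log f(0)\,\left(\nabla\log f(0)\right)^\top\ne0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
No finite set of filters is efficient. To bring the loss below a small $\varepsilon$ one needs
$L\sim\log(1/\varepsilon)/(2\min(\lambda\alpha,y_1))$ lags if $p=0$, and of the order of $1/\varepsilon$
lags if $p\ge1$. The constants in (ii) for $p=1,2,3$ are $1/4$, $9/16$ and $225/256$.

The moments with $p=1$ amount to the variances $\Var(X_{j\alpha})$, $1\le j\le L$. Passing to $p=0$ adds
one further moment, namely the plateau $\lim_{t\to\infty}\Var(X_t)=2\gamma(0)$. The second approach of
\cite{EN} estimates $\lambda$ from this plateau. By Theorem \ref{TH4}, adding it to the finite-lag
variances turns a loss of order $1/L$ into an exponentially small one.

Part (ii) does not use the sampling zeros. Its proof follows the classical asymptotics of Toeplitz forms
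and Christoffel functions \cite{GS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{TH4}]
(i) Write $z=e^{i\omega}$. We have $b_{L+1+j}/b_{L+1}\to r^j$ and
$\abs{b_{L+1+j}/b_{L+1}}\le(1+j)\abs r^j$. So Lemma \ref{L2} gives, uniformly in $\omega$,
\begin{equation}\label{tail}
\psi-\sum_{\abs k\le L}\psi_{\abs k}z^k=b_{L+1}\left(h_Lv+o(1)\right),\qquad
h_L=2\re\frac{z^{L+1}}{1-rz}.
\end{equation}
To project $h_L$ we introduce
\[
E=\frac{D(r)^2}{D(\bar z)^2(1-rz)},\qquad E_L=2\re\left(z^{L+1}E\right).
\]
The function $Ef^2=D(r)^2D(z)^2/(1-rz)$ contains only nonnegative powers of $z$. Hence $E_L$ is
orthogonal to $W_{0,L}$. On the other hand,
\[
z^{L+1}\left(E-\frac1{1-rz}\right)=z^LQ(\bar z),\qquad
Q(\zeta)=\frac{D(r)^2D(\zeta)^{-2}-1}{\zeta-r},
\]
and $Q$ is holomorphic near the closed unit disc. Truncating its Taylor series at degree $2L$ shows that
the distance from $E_L-h_L$ to $W_{0,L}$ tends to zero. Together with \eqref{tail}, this gives
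$\psi-\Pi_{0,L}\psi=b_{L+1}(E_Lv+o(1))$ in norm. By the Riemann--Lebesgue lemma,
\[
\langle E_L,E_L\rangle\longrightarrow\frac2{2\pi}\int_{-\pi}^\pi\abs E^2f^2d\omega
=\frac{2D(r)^4}{1-r^2}.
\]
Since $J-J_{0,L}$ is half the Gram matrix of $\psi-\Pi_{0,L}\psi$, statement (i) follows.

(ii) Fix $u\in\R^3$, and set $\eta=u^\top\psi$ and $\eta_L=\Pi_{0,L}\eta$. By \eqref{J},
\begin{equation}\label{pyth}
u^\top(J-J_{p,L})u=u^\top(J-J_{0,L})u+\tfrac12\,{\rm dist}(\eta_L,W_{p,L})^2,
\end{equation}
and the first term is exponentially small. The difference between $\eta_L$ and the $L$th Fourier sum of
$\eta$ is a trigonometric polynomial of degree $L$ with exponentially small norm. Hence $\eta_L\to\eta$
uniformly, together with all derivatives.

Identify $w=\sum_{\abs k\le L}\hat w_kz^k\in W_{0,L}$ with its coefficient vector $\hat w$, and let
$x_j=((k/L)^{2j})_{\abs k\le L}$. Then $x_j^\top\hat w=(-1)^jL^{-2j}w^{(2j)}(0)$. So $w\in W_{p,L}$ if and
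only if $x_j^\top\hat w=0$ for $0\le j<p$, and
\[
\ell_L:=(x_j^\top\hat\eta_L)_{0\le j<p}\longrightarrow(\eta(0),0,\ldots,0)^\top .
\]
Let $\mathbf T_L$ be the Toeplitz matrix of $f^2$ of size $2L+1$, so that
$\langle w,w\rangle=\hat w^\top\mathbf T_L\hat w$. The constraints are represented by the even vectors
$\mathbf T_L^{-1}x_j$. Therefore
\[
{\rm dist}(\eta_L,W_{p,L})^2=\ell_L^\top\mathbf G_L^{-1}\ell_L,\qquad
(\mathbf G_L)_{jl}=x_j^\top\mathbf T_L^{-1}x_l .
\]

Extend $x_j$ by zero to $\Z$. A shift by $n$ changes it by at most $C\abs n$ in Euclidean norm, with $C$
independent of $L$. The Fourier coefficients of $f^2$ decay exponentially, so
$\mathbf T_Lx_j-f(0)^2x_j$ has bounded norm. Since $\Vert\mathbf T_L^{-1}\Vert\le1/\min f^2$, the vector
$\mathbf T_L^{-1}x_j-f(0)^{-2}x_j$ also has bounded norm. As $\norm{x_j}=\OO(\sqrt L)$, we obtain
\[
L^{-1}\mathbf G_L\longrightarrow f(0)^{-2}\mathbf G,\qquad
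\mathbf G_{jl}=\int_{-1}^1x^{2j+2l}dx .
\]
The entry $(\mathbf G^{-1})_{00}$ is the value at $(0,0)$ of the reproducing kernel of the even
polynomials of degree less than $2p$ in $L^2(-1,1)$. The Legendre polynomial of degree $2j$ has squared
norm $(2j+1/2)^{-1}$, and absolute value $(2j-1)!!/(2j)!!$ at the origin. By induction on $p$,
\[
(\mathbf G^{-1})_{00}=\sum_{j=0}^{p-1}\left(2j+\frac12\right)\left(\frac{(2j-1)!!}{(2j)!!}\right)^2
=\frac12\left(\frac{(2p-1)!!}{(2p-2)!!}\right)^2 .
\]
Since $f(0)\eta(0)=u^\top\nabla\log f(0)$, the limit follows from \eqref{pyth}. It is nonzero because
$\partial_{\sigma^2}\log f(0)=\sigma^{-2}$.
\end{proof}

\section{Conclusions}
\label{con}

We have shown that sampling a tfBm creates exactly $\lceil H-1/2\rceil$ reciprocal pairs of spectral
zeros, which are negative, simple and monotone in the parameters. For $H>1/2$, the zero nearest to the
unit circle overtakes the tempering singularity at a single critical step. Beyond it, this zero governs
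both the partial autocorrelations and the number of lags that the method of moments needs. At every step,
filters of positive order approach the Fisher information only at the rate $1/L$, whereas unrestricted
filters applied to regression residuals approach it exponentially fast.

Our efficiency results let $N\to\infty$ first and then $L\to\infty$, with $\theta$ and $\alpha$ fixed. We
have not treated filter lengths that grow with $N$, or grids of higher dimension.

\section*{Appendix A. Technical lemmas}

The two lemmas below bound a number of zeros from above and from below. The upper bound uses the sign of
the jump across a cut, in the spirit of \cite{Pey}. The lower bound is a winding argument of
Hermite--Biehler type.

Fix $\xi>0$ and $a_+,a_->0$. We call a function $G$ \emph{admissible} if it is holomorphic and unbounded
in $\re w>0$, continuous in $\re w\ge0$ except at $\pm i\xi$, and satisfies
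\begin{align*}
G(w)&=\OO\left(\abs{w\mp i\xi}^{-a_\pm-\varepsilon}\right)&&\mbox{as }w\to\pm i\xi,
\mbox{ for every }\varepsilon>0,\\
G(w)&\sim c\,w^{-1-\beta}(\log w)^\nu&&\mbox{as }\abs w\to\infty,\mbox{ uniformly in }\re w\ge0,
\end{align*}
for some $c\ne0$, $\beta>0$ and $\nu\in\{0,1\}$. We set
\[
S_G(w)=\sum_{n\ge0}G\left(w+(2n+1)\pi\right),\qquad
F_G(\omega)=S_G(\omega-\pi)+\overline{S_G(\pi-\bar\omega)} .
\]
These functions are holomorphic in $\re w>-\pi$ and in $\Strip$, respectively. Directly from the
definitions, $F_G\to0$ uniformly as $\abs{\im\omega}\to\infty$, and
\begin{equation}\label{FG}
\begin{gathered}
F_G(\pi+iy)=2\re S_G(iy),\qquad F_G(2\pi-\bar\omega)=\overline{F_G(\omega)},\\
F_G(iy)-F_G(2\pi+iy)=2i\im G(iy).
\end{gathered}
\end{equation}

\begin{lemma}\label{Lup}
Let $G$ be admissible.
\begin{itemize}
\item[\rm\bf(i)] Let $P$ be a real polynomial of degree $d$ that vanishes at $e^{\pm\xi}$ to an order
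greater than $a_\pm-1$. Suppose that $P(e^y)\im G(iy)$ does not change sign and is not identically zero.
Then $F_G$ has at most $d-1$ zeros in $\Strip$.
\item[\rm\bf(ii)] Suppose that $a_\pm$ are integers and $\im G(iy)\equiv0$. Then $F_G$ is a rational
function of $z=e^{-i\omega}$ with at most $a_++a_--2$ zeros in $\C\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that there are at least $d$ zeros. By \eqref{FG}, their images under $z=e^{-i\omega}$ are
symmetric about the real axis, and they avoid $[0,\infty)$. So $d$ or $d+1$ of them are the roots of a
real polynomial $Q$, which has constant sign on $[0,\infty)$. The function
$F_G(\omega)P(e^{-i\omega})/Q(e^{-i\omega})$ is holomorphic in $\Strip$. It tends to zero as
$\abs{\im\omega}\to\infty$, because $P/Q$ is bounded near $0$ and $\infty$. Its four boundary
singularities have order less than one. Cauchy's theorem and \eqref{FG} give
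\[
\lim_{Y\to\infty}\int_{-Y}^Y\frac{P(e^y)\im G(iy)}{Q(e^y)}\,dy=0,
\]
which contradicts the assumption on the sign.

(ii) By \eqref{FG} and Morera's theorem, $F_G$ is a holomorphic function of $z$ away from $0$ and
$e^{\pm\xi}$. It vanishes at $0$ and $\infty$, and has poles of order at most $a_\pm$ at $e^{\pm\xi}$.
Hence $F_G=zQ(z)(z-e^\xi)^{-a_+}(z-e^{-\xi})^{-a_-}$ with $\deg Q\le a_++a_--2$. Finally $Q\not\equiv0$,
because $F_G-G$ is bounded near $\pm i\xi$ and $G$ is unbounded near one of these points.
\end{proof}

Let $M(G)$ be the number of odd multiples of $\pi/2$ in the open interval
$(\arg c-\pi\beta/2,\ \arg c+\pi\beta/2)$. Let $n(G)$ be the number of zeros of $S_G$ in $\re w\ge0$.

\begin{lemma}\label{Llow}
If $G$ is admissible, then $n(G)<\infty$ and $F_G$ has at least $M(G)+2n(G)$ zeros on the line
$\pi+i\R$. If $n(G)=0$, the total change of $\arg S_G(iy)$, as $y$ runs from $-\infty$ to $\infty$,
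equals $-\pi\beta$.
\end{lemma}

\begin{proof}
For $\re w\ge0$ and $x\ge0$ we have $\abs{w+x}\ge(\abs w+x)/\sqrt2$. Hence replacing $G$ by its leading
term, and then the sum by an integral, changes $S_G(w)$ by $o(\abs w^{-\beta}\log^\nu\abs w)$. This gives
\begin{equation}\label{Sinf}
S_G(w)\sim\frac c{2\pi\beta}\,w^{-\beta}(\log w)^\nu,\qquad
\mbox{as }\abs w\to\infty,\mbox{ uniformly in }\re w\ge0 .
\end{equation}
In particular $n(G)<\infty$. Let $is_1,\ldots,is_{n_0}$ be the zeros of $S_G$ on the imaginary axis, let
$n_1=n(G)-n_0$, and put $\widetilde S(w)=S_G(w)/\prod_l(-iw-s_l)$. By \eqref{Sinf} we can choose a
continuous argument of $\widetilde S(iy)$ that tends to $\arg c-\pi\beta/2$ as $y\to+\infty$. Apply the
argument principle on large half-discs. The arc contributes $-\pi(\beta+n_0)$ in the limit, so
\[
\lim_{y\to-\infty}\arg\widetilde S(iy)=\arg c+\frac{\pi\beta}2+\pi(n_0+2n_1).
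\]
This proves the last statement. It also shows that $\re\widetilde S(iy)$ vanishes at no fewer than
$M(G)+n_0+2n_1$ distinct points. Since $F_G(\pi+iy)=2\prod_l(y-s_l)\re\widetilde S(iy)$, the first
statement follows.
\end{proof}

\section*{Appendix B. Monotonicity of the phase}

This appendix uses only part (i) of Theorem \ref{TH1}. The idea is that a vanishing derivative of the
phase would make a perturbed sum $S_G$ vanish on the imaginary axis. Lemma \ref{Llow} would then give
$F_G$ more zeros than Lemma \ref{Lup} allows.

Let $T_{a_+,a_-}(w)=(w-i\xi)^{-a_+}(w+i\xi)^{-a_-}$, and let $S_{a_+,a_-}$ be the corresponding sum
\eqref{S}. Thus $S=S_{a,a}$.

\begin{lemma}\label{Lratio}
Let $a_\pm>0$, $a_+-a_-\in\Z$ and $a_++a_->1$. Then, for all $y\in\R$, $S_{a_+,a_-}(iy)\ne0$ and
\[
\re\frac{S_{a_++1,a_-}(iy)}{S_{a_+,a_-}(iy)}>0,\qquad
\re\frac{S_{a_+,a_-+1}(iy)}{S_{a_+,a_-}(iy)}>0 .
\]
\end{lemma}

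\begin{proof}
\emph{Step 1.} Assume first that $A:=a_++a_->2$. For $t,\chi\in\R$ let
\[
G(w)=-ie^{i\chi}(w-it)\,T_{a_+,a_-}(w).
\]
We claim that $n(G)=0$. This number does not depend on $\chi$. By Lemma \ref{Llow}, it suffices to find
one $\chi$ for which $F_G$ has at most $M(G)+1$ zeros.

The function $G$ is admissible with $c=-ie^{i\chi}$ and $\beta=A-2$. So $M(G)$ is the number of integers
in the interval $(\chi/\pi-A/2+1,\ \chi/\pi+A/2-1)$. Moreover,
\[
\im G(iy)=(y-t)\abs{T_{a_+,a_-}(iy)}\,
\sin\left(\chi-\frac\pi2\left[a_+\sgn(y-\xi)+a_-\sgn(y+\xi)\right]\right).
\]
Complex conjugation exchanges $(a_+,a_-,t)$ with $(a_-,a_+,-t)$, so we may assume that $t\ge0$. There are
three cases.

(a) \emph{The $a_\pm$ are integers.} Take $\chi=\pi A/2$. Then $M(G)=A-3$ and $\im G(iy)\equiv0$.
Lemma \ref{Lup}(ii) gives at most $A-2=M(G)+1$ zeros.

(b) \emph{The $a_\pm$ are not integers and $t\le\xi$.} Take $\chi=\pi(a_--a_+)/2$. The interval is
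$(1-a_+,a_--1)$, so $M(G)=\lfloor a_+\rfloor+\lfloor a_-\rfloor-1$. The function $\im G(iy)$ vanishes on
$(-\xi,\xi)$, and has a constant nonzero sign on each of the two remaining half-lines. Hence
Lemma \ref{Lup}(i) applies either to $(z-e^\xi)^{\lfloor a_+\rfloor}(z-e^{-\xi})^{\lfloor a_-\rfloor}$ or
to its product with $z-1$. The degree is at most $M(G)+2$, as required.

(c) \emph{The $a_\pm$ are not integers and $t>\xi$.} Take $\chi=\pi A/2$, so that
$M(G)=\lceil A\rceil-3$. Now $\im G(iy)$ vanishes for $y>\xi$. It has the sign of $-\sin(\pi a_+)\ne0$ on
$(-\xi,\xi)$, and the sign of $-\sin(\pi A)$ for $y<-\xi$. Put $k_+=\lfloor a_+\rfloor$ and
$k_-=\lceil A\rceil-1-k_+$. Then
\[
k_\pm>a_\pm-1,\qquad(-1)^{k_+}\sin(\pi a_+)>0,\qquad(-1)^{k_++k_-}\sin(\pi A)\ge0 .
\]
So Lemma \ref{Lup}(i) applies to $(z-e^\xi)^{k_+}(z-e^{-\xi})^{k_-}$, whose degree is $M(G)+2$. The claim
is proved.

\emph{Step 2.} Now let $a_++a_->1$, and apply Step 1 to the pair $(a_++1,a_-)$. Since
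\[
(w-it)T_{a_++1,a_-}=T_{a_+,a_-}+i(\xi-t)T_{a_++1,a_-},
\]
we get $S_{a_+,a_-}(iy)+i\tau S_{a_++1,a_-}(iy)\ne0$ for every real $\tau$. Taking $\tau=0$ shows that
$S_{a_+,a_-}(iy)\ne0$, and the same then holds for $S_{a_++1,a_-}(iy)$. It follows that the first ratio
has nonzero real part.

To find the sign, replace $a_\pm$ by $a_\pm+s$ and let $s$ increase from $0$ to $\infty$. By continuity,
the sign does not change. At $w=(2n+1)\pi+iy$, the modulus $\abs{w^2+\xi^2}$ is strictly increasing in
$n$. So the terms $n=0$ dominate both sums, and by dominated convergence the ratio tends to
$1/(\pi+i(y-\xi))$. This limit has positive real part. The second inequality follows by conjugation.
\end{proof}

\begin{lemma}\label{Lphase}
For all $y,H,\xi>0$ we have
\[
\partial_H\Phi>0,\qquad0<\Phi(y;H+1,\xi)-\Phi(y;H,\xi)<\pi,\qquad
0<-\partial_\xi\Phi<\partial_y\Phi .
\]
\end{lemma}

\begin{proof}
Recall that $\Phi=-\im\log S(iy)$. Suppose that $\partial_H\Phi=0$ at some $y_0>0$. Then
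$\tau=-\partial_aS(iy_0)/S(iy_0)$ is real. The function
\[
G(w)=T(w)\left(\log(w^2+\xi^2)-\tau\right)
\]
is admissible with $a_\pm=a$, $c=2$, $\beta=2H$ and $\nu=1$. Its sum $S_G=-\partial_aS-\tau S$ vanishes
at $iy_0$ and, by conjugation, at $-iy_0$. By Lemma \ref{Llow}, $F_G$ has at least $2m+4$ zeros.

On the other hand, $\im G(iy)$ is odd in $y$ and vanishes on $(-\xi,\xi)$. For $y>\xi$ and
$q=y^2-\xi^2$, it equals
\[
q^{-a}\left[\pi\cos(\pi a)-(\log q-\tau)\sin(\pi a)\right].
\]
If $a\notin\Z$, this changes sign at exactly one point $y_*>\xi$. If $a\in\Z$, it has a constant nonzero
sign, and we put $y_*=\xi$. In both cases Lemma \ref{Lup}(i) applies to
$P_0(z)(z-e^{y_*})(z-e^{-y_*})$, with $P_0$ as in \eqref{P0}. So $F_G$ has at most $2m+2$ zeros, which is
a contradiction.

Thus $\partial_H\Phi$ never vanishes for $y>0$. As $H\to\infty$, the terms $n=0$ dominate as before, and
$\partial_H\Phi\to\arg(\xi^2+(\pi+iy)^2)>0$. This proves the first statement, and the lower bound in the
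second.

Next, at the point $iy$ write
\[
\frac{S_{a+1,a+1}}{S_{a,a}}=\frac{S_{a+1,a+1}}{S_{a+1,a}}\cdot\frac{S_{a+1,a}}{S_{a,a}} .
\]
By Lemma \ref{Lratio}, both factors have positive real part. The sum of their principal arguments is
therefore continuous in $y$ and lies in $(-\pi,\pi)$. It vanishes at $y=0$, where the product is
positive. Hence it equals $\Phi(y;H,\xi)-\Phi(y;H+1,\xi)$, and the second statement follows.

In particular, $\im(S_{a+1,a+1}/S_{a,a})(iy)<0$ for $y>0$. Since $\partial_\xi S=-2a\xi S_{a+1,a+1}$, we
obtain
\[
\partial_\xi\Phi=2a\xi\im\frac{S_{a+1,a+1}(iy)}{S_{a,a}(iy)}<0 .
\]
Finally, termwise differentiation gives $(\partial_y+\partial_\xi)S(iy)=-2ia\,S_{a,a+1}(iy)$. By
Lemma \ref{Lratio},
\[
\partial_y\Phi+\partial_\xi\Phi=2a\re\frac{S_{a,a+1}(iy)}{S_{a,a}(iy)}>0,
\]
which proves the third statement.
\end{proof}

\end{document}
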